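# Optimal-Width SGD Neural Network Training via Spectral Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of training a neural network grows with its width, so it is important to know how few neurons SGD needs. We determine this number for two-layer networks that learn polynomials of degree $c$ and coefficient norm $M$ to accuracy $\epsilon$. If the second moment matrix of the inputs has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, the optimal width is
$$\Theta\Big(1+\min_{k\ge0}\big\{k^{c-1}+(M/\epsilon)^2\lambda_{k+1}\big\}\Big).$$
SGD attains this width from an initialization computed from unlabeled data. The lower bound, for the squared loss, holds for every spectrum, every activation and every training algorithm. In particular, $O((M/\epsilon)^{2-2/c})$ shifted ReLU neurons suffice for every distribution on the sphere in every dimension, with one extra logarithm when $c=2$. The previous distribution-free bound was $(M/\epsilon)^2$. We also show that lazy training of the hidden weights cannot beat that bound from a data-independent initialization.

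## 1 Introduction

Convergence proofs for neural networks usually require many more neurons than the learning problem seems to need. Each extra neuron is paid for in every forward and backward pass. A basic task in the theory of efficient training is therefore to find the smallest network on which SGD provably succeeds.

Daniely [Dan20] studied this task for polynomials of constant degree $c$ and coefficient norm $M$ on $\mathbb S^{d-1}$. He assumed that the inputs are *$R$-bounded*, meaning that $\mathbb E\langle u,x\rangle^2\le R^2/d$ for all unit vectors $u$. He showed that $m=\widetilde O(M^2R^2/(d\epsilon^2))$ neurons and $O(M^2/\epsilon^2)$ steps suffice. Qin, Song and Yang [QSY23] took this width as their starting point. Using shifted ReLU neurons and half-space reporting, they stated a cost of $\widetilde O(m^{1-\Theta(1/d)}d)$ per example.

Both gains can disappear. A single direction of constant variance forces $R^2=\Omega(d)$, and the width returns to the Monte Carlo bound $M^2/\epsilon^2$ of [Bar93, RR08]. The saving $m^{\Theta(1/d)}$ is only a constant once $d\ge\log m$. This leads to the following question.

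> *For a general input distribution, how many neurons does SGD need, and can it beat $M^2/\epsilon^2$ in every dimension?*

We answer this question up to constant factors. Our contributions are as follows.

- We give a formula for the optimal width in terms of the input spectrum. The bound of [Dan20, QSY23] is its $k=0$ term.
- We show that the optimal distribution-free exponent of $M/\epsilon$ is $2-2/c$, and that SGD attains it with shifted ReLU neurons.
- We identify the activated neurons by binary search. For every distribution, an iteration costs $\widetilde O((M^2/\epsilon^2)^{1-1/c}d)$. The saving in the exponent depends on the degree instead of the dimension.
- We show that the improvement is impossible for lazy training of the hidden weights from a data-independent initialization.

### 1.1 Our Results

Fix an integer $c\ge2$. Throughout, we write
$$s:=c-1,\qquad N:=M/\epsilon,$$
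and we assume $N\ge2$. We begin with the benchmark class.

**Definition 1.1 (Polynomials with bounded coefficient norm).** For $p=\sum_\alpha p_\alpha x^\alpha$, let $\|p\|^2:=\sum_\alpha p_\alpha^2$. The class $\mathcal P_c^M$ consists of all $p$ of degree at most $c$ with $\|p\|\le M$.

The class in [QSY23] contains only even polynomials. Our hard instances are homogeneous of degree $c$, so for even $c$ the lower bound applies to that class too.

**Definition 1.2 (Spectral width).** Let $x\in\mathbb S^{d-1}$ be random, and let $\Sigma:=\mathbb E[xx^\top]$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. Put $\lambda_{d+1}:=0$ and
$$m^*:=1+\min_{0\le k\le d}\big\{k^{c-1}+N^2\lambda_{k+1}\big\}.$$

**Definition 1.3 (Networks).** A *two-layer network of width $m$* is a function $\theta+\sum_{r=1}^m\sigma_r(\langle w_r,x\rangle)$, where each $\sigma_r$ is measurable and locally bounded. Our algorithm uses $\sigma_r(z)=a_r\sigma(z-b_r)$, with one of two activations:

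- *ReLU:* $\sigma(z)=\max\{z,0\}$.
- *Clipped power:* $\sigma(z)=\int_0^z([t]_Z/Z)^s\,dt$, where $[t]_Z$ is $t$ clipped to $[-Z,Z]$.

**Definition 1.4 (Losses).** Let $\mathcal L(h):=\mathbb E_{(x,y)\sim\mathcal D}\,\ell(h(x),y)$ and $\mathcal L(\mathcal P_c^M):=\min_{p\in\mathcal P_c^M}\mathcal L(p)$. We consider two cases.

- *Lipschitz loss:* $\ell(\cdot,y)$ is nonnegative, convex and $1$-Lipschitz, and $\mathcal L(0)<\infty$. We set $Y:=0$ in this case.
- *Squared loss:* $\ell(z,y)=(z-y)^2$ and $|y|\le Y$. We are given a bound $L^*\ge\mathcal L(\mathcal P_c^M)$. The choice $L^*=Y^2$ is always valid.

**Theorem 1.5 (Main theorem).** *Suppose we are given:*

- *parameters $M$, $\epsilon$ and $\delta\in(0,1)$,*
- *sample access to an arbitrary distribution $\mathcal D$ with inputs in $\mathbb S^{d-1}$,*
- *an activation from Definition 1.3 and a loss from Definition 1.4.*

*Algorithm 1 initializes a network in polynomial time from $O(N^2\log(2d/\delta))$ unlabeled inputs. It then runs $T$ steps of SGD and returns $h$. With probability at least $1-\delta$ over the unlabeled inputs, the following hold.*

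1. ***Accuracy.*** *For a Lipschitz loss, $T=\widetilde O(N^2)$ and $\mathbb E\,\mathcal L(h)\le\mathcal L(\mathcal P_c^M)+\epsilon$. For the squared loss, $T=\widetilde O(N^2(1+L^*/\epsilon^2))$ and $\mathbb E\,\mathcal L(h)\le\mathcal L(\mathcal P_c^M)+\epsilon^2$.*
2. ***Width.*** *With the clipped power, the width is $O(m^*)$. With ReLU, it is*
$$O\big(\min\{1+N^2\lambda_1,\ N^{2-2/c}\}\big),$$
*where the second term is replaced by $N\log N$ if $c=2$.*
3. ***Cost.*** *With either activation, the expected cost per iteration is $O(m^*d\log N)$.*

The next theorem shows that $m^*$ is the right quantity for every spectrum. It places no restriction on the activations, the size of the weights or the training method.

**Theorem 1.6 (Lower bound).** *There is a constant $C_0$, depending only on $c$, with the following property. For every positive semidefinite $\Sigma$ of trace $1$, there are a distribution on $\mathbb S^{d-1}$ with second moment matrix $\Sigma$ and a homogeneous $p\in\mathcal P_c^M$ of degree $c$ such that every two-layer network $f$ of width $1\le m\le m^*/C_0$ has*
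$$\mathbb E(f(x)-p(x))^2>\epsilon^2 .$$

**Corollary 1.7 (Optimal width for $R$-bounded distributions).** *Let $1\le R\le\sqrt d$. The width that is necessary and sufficient for excess squared loss $\epsilon^2$ under all $R$-bounded distributions is*
$$\Theta\Big(1+\min\Big\{\frac{M^2R^2}{d\epsilon^2},\ \Big(\frac M\epsilon\Big)^{2-2/c},\ d^{c-1}\Big\}\Big).$$
*If $d\ge N^{2/c}$, shifted ReLU networks attain this width, up to a factor $\log N$ when $c=2$.*

The case $R=\sqrt d$ covers all distributions. In the language of approximation theory, the best dimension-free $L^2$ rate for $\mathcal P_c^M$ is $\Theta(Mm^{-c/(2c-2)})$, compared with the Monte Carlo rate $Mm^{-1/2}$.

Our last theorem explains why the initialization uses the data.

**Theorem 1.8 (Data-independent initialization).** *There is an absolute constant $\kappa>0$ with the following property. Let $d\ge m/\kappa$, and let $W_0\in\mathbb R^{m\times d}$ be a random matrix with any law. There are an input distribution and a homogeneous quadratic $p\in\mathcal P_2^M$ such that, with probability at least $3/4$ over $W_0$, every function*
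$$h(x)=\theta+\langle\Phi(W_0x),Vx\rangle,\qquad\theta\in\mathbb R,\quad V\in\mathbb R^{m\times d},\quad\|\Phi(\cdot)\|\le1,$$
*satisfies $\mathbb E|h(x)-p(x)|\ge\kappa M/\sqrt m-\|V\|_F/\sqrt{d-1}$.*

These functions include the normalized linearization of a zero-output network in its hidden weights, which is the model analyzed in [Dan20, QSY23]. For a Lipschitz loss, $T$ steps of size $\eta$ give $\|V\|_F\le\eta T$. Hence that model needs $\Omega(N^2)$ neurons when $d\gg(\eta T/\epsilon)^2$. For the same quadratic targets, Theorem 1.5 uses $O(N\log N)$ neurons and a number of steps that does not depend on $d$.

**Roadmap.** Section 2 outlines the ideas, Section 3 contains preliminaries, and Section 4 discusses related work. Section 5 states the algorithm and proves its accuracy and width. Section 6 bounds its running time. Section 7 proves the lower bounds, and Section 8 concludes. The remaining proofs are in the appendix.

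## 2 Technical Overview

We work in the eigenbasis of $\Sigma$ and group the monomials of the target by their last variable:
$$p(x)=p(0)+\sum_{i=1}^dx_i\,Q_i(x_1,\dots,x_i).$$
A lazily trained neuron computes a fixed gate times a trainable linear form. We let the gates represent the $Q_i$, and we let the linear forms carry $x_i$. Thus the sampling error in a monomial is always multiplied by its variable of smallest variance. For the terms with $i>k$, Daniely's variance estimate then shows that $N^2\lambda_{k+1}$ random gates suffice. The terms with $i\le k$ involve only $k$ variables. An explicit set of $O(k^{c-1})$ directions represents all their $Q_i$ exactly, with weights of small norm. The sum of these two counts is the expression in $m^*$.

This argument needs the gate $z^{c-1}$, whereas a ReLU gate is a step function. We therefore give each direction a *ladder* of $J$ thresholds with a common random offset. A ladder yields an unbiased approximation of the clipped power with error $O(1/J)$. One ladder length for all directions would be wasteful. Instead we split the first $k$ coordinates into dyadic blocks. A block near index $j$ uses about $j^{c-1}$ directions with $Nj^{-c/2}$ thresholds each. The neuron counts $Nj^{c/2-1}$ sum to $O(N^{2-2/c})$ for $c\ge3$.

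The ladders also make the activated neurons easy to find. On any input they form an interval of each ladder, and a segment tree handles the whole interval at once.

For the lower bound, we place mass $k\lambda_k$ on the unit sphere of the top $k$ eigenvectors. On this sphere, the degree-$c$ harmonic part of any neuron is described by $k+1$ numbers. Counting sign patterns then gives a polynomial that needs $\Omega(k^{c-1})$ neurons.

## 3 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the coefficient norm of a polynomial. We write $\|f\|_t$ for the $L^t$ norm under the input distribution. The letter $C$ and the symbols $O,\Omega,\Theta$ hide constants that depend only on $c$. In the upper bounds, $\widetilde O$ also hides powers of $\log(N(1+Y/\epsilon))$.

### 3.1 Change of Basis

**Fact 3.1.** *An orthogonal change of variables increases the coefficient norm of a polynomial of degree at most $c$ by a factor of at most $\sqrt{c!}$.*

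*Proof.* The symmetric tensor of the degree-$j$ part has squared Frobenius norm $\sum_{|\alpha|=j}p_\alpha^2/\binom j\alpha$. This quantity is rotation invariant, and $1\le\binom j\alpha\le c!$. ∎

### 3.2 A Design for Polynomials

For $k\ge1$, choose a prime $q$ with $\max\{k,s\}<q\le2\max\{k,s\}$. Let
$$G_k:=\mathbb Z_{2s+1}\times\mathbb Z_q^s,$$
so that $|G_k|=O(k^s)$. For $0\le i\le k$, define the character
$$\chi_i(g):=\exp\Big(2\pi\sqrt{-1}\Big(\frac{g_0}{2s+1}+\frac1q\sum_{t=1}^sg_t\,i^t\Big)\Big).$$
Given signs $\omega\in\{\pm1\}^{k+1}$, and with the convention $x_0:=1$, define the affine functions
$$z_g(x):=\sum_{i=0}^k\omega_i\operatorname{Re}\chi_i(g)\,x_i,\qquad g\in G_k.\tag{1}$$
The use of power sums here is the classical device behind BCH codes and small sample spaces [ABI86].

**Lemma 3.2 (Exact representation).** *Let $Q$ be a polynomial of degree at most $s$ in $x_1,\dots,x_k$, and let $g$ be uniform in $G_k$. There is a real function $Q^\sharp(g)$, which is a polynomial of degree at most $s$ in $\omega$, such that for every $\omega$ and $x$,*
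$$\mathbb E_g\big[Q^\sharp(g)z_g(x)^s\big]=Q(x),\qquad\mathbb E_g\,Q^\sharp(g)^2\le4^s\|Q\|^2,\qquad\max_gQ^\sharp(g)^2\le4^s(k+1)^s\|Q\|^2 .$$

The proof is in Section B.1.

### 3.3 Threshold Ladders

**Definition 3.3 (Ladder).** A *ladder of length $J$* consists of the thresholds $b_j:=J/(j-\xi)-1$ for $j=1,\dots,J$, where $\xi$ is uniform in $(0,1)$.

**Lemma 3.4 (Powers from steps).** *Let $\phi(b):=s\,b^{s-1}(1+b)^2\,\mathbf 1[b\le Z]$ and*
$$\Gamma(z):=\frac1J\sum_{j=1}^J\sum_{\tau=\pm1}\tau^s\phi(b_j)\,\mathbf 1[\tau z>b_j].$$
*For every $z\in\mathbb R$,*
$$\mathbb E_\xi\,\Gamma(z)=[z]_Z^s,\qquad\big|\Gamma(z)-[z]_Z^s\big|\le2s(1+|z|)^{s+1}/J .$$
*Moreover, each $b_j$ has a density bounded by $J$.*

The proof is in Section B.2.

## 4 Related Work

**Width in neural network training.** The closest result is [Dan20], whose vector random feature estimate is also used in [QSY23]. We borrow that estimate, together with the paired initialization and the large output scale; see also [COB19]. Width bounds in terms of a kernel margin appear in [JT20, MOSW22]. For uniform inputs, linearized networks reach degree $c$ at width about $d^{c-1}$ [GMMM21]. The same order governs exact representation of generic forms by powers of linear forms [AH95]. Neither bound is dimension-free.

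**Beating the Monte Carlo rate.** For Barron-type classes, stratified sampling improves the exponent $1/2$ by $\Theta(1/d)$ [Mak96, KB18, SX24]. Our ladders are a one-dimensional use of stratification, and the allocation across blocks is in the spirit of multilevel Monte Carlo [Gil08]. Data-dependent random features [Bac17] reduce the width to roughly the effective dimension of the kernel, which can still be of order $N^2$. Initialization from principal components has been used in practice [KDDD16]. Sign-pattern counting was applied to ridge approximation in fixed dimension by Maiorov [Mai99].

**Activated neuron identification.** Song, Yang and Zhang [SYZ21] combined shifted ReLU neurons with half-space reporting, and [QSY23] carried this approach to SGD. Both use Gaussian weights with one common threshold. We use few directions with many thresholds, which reduces the search to one dimension.

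## 5 Proof of Correctness

We first state the algorithm. In it, $A$ is a sufficiently large constant depending on $c$. The values of $Z,\eta,T,\Lambda,B$ are fixed below.

---

**Algorithm 1: SGD with spectral initialization**

1. Compute the empirical second moment matrix $\widehat\Sigma$ of $\lceil24N^2\ln(2d/\delta)\rceil$ unlabeled inputs. Use its eigenvectors as coordinates, in order of decreasing eigenvalue $\widehat\lambda_i$. Set $\mu_i:=2(\widehat\lambda_i+N^{-2})$ for $i\le d$, and $\mu_{d+1}:=0$.
2. Choose $k\in\{0,\dots,d\}$ to minimize $k^s+N^2\mu_{k+1}$.
3. Form the *head blocks* $\{2^j,\dots,\min\{2^{j+1}-1,k\}\}$ for $1\le2^j\le k$. If $k<d$, also form the *tail block* $\{k+1,\dots,d\}$. Let $K$ be the number of blocks.
4. For each block $I$, put $\mu_I:=\mu_{\min I}$ and do the following, with independent randomness.
   - Draw uniform signs $\omega$, and define $z_g$ by (1) for $g\in G_{\max I}$.
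   - For a head block, list every element of $G_{\max I}$ once. For the tail block, list $\lceil AN^2\mu_I\rceil$ independent uniform elements. Let $D_I$ be the length of the list, and put $J_I:=\lceil\sqrt{AN^2\mu_I/D_I}\,\rceil$.
   - For each listed $g$, create *units* $u$ with initial pre-activations $t_u(x)$. For the clipped power, create one unit with $t_u=z_g$. For ReLU, draw a ladder of length $J_I$ and create the $2J_I$ units with $t_u=\pm z_g-b_j$.
   - Let $n_I$ be the number of units created. Give each the weight $a_u:=(4Kn_I)^{-1/2}$.
5. With parameters $V=(\theta,(V_u^+,V_u^-)_u)$, define the network
$$f_V(x):=\frac\theta{\sqrt2}+B\sum_ua_u\Big[\sigma\Big(t_u(x)+\frac{\langle V_u^+,x\rangle}B\Big)-\sigma\Big(t_u(x)+\frac{\langle V_u^-,x\rangle}B\Big)\Big].$$
6. Start from $V_1=0$. For $t=1,\dots,T$, draw $(x,y)\sim\mathcal D$ and let $V_{t+1}$ be the projection of $V_t-\eta\nabla_V\ell(f_{V_t}(x),y)$ onto $\{\|V\|\le\Lambda\}$.
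7. Return $h=f_{V_t}$ for a uniformly random $t\in\{1,\dots,T\}$.

---

The width is $m=2\sum_In_I$. Step 6 is projected SGD on the hidden weights and the output bias, written in rescaled coordinates. We take $\sigma'(0)=0$ for ReLU, and any subgradient of $\ell$. The tail block has $J_I=1$.

### 5.1 Network Size

Let $S:=\Sigma+N^{-2}I_d$. The random matrix $S^{-1/2}(xx^\top+N^{-2}I_d)S^{-1/2}$ has mean $I_d$ and norm at most $2N^2$. By Lemma A.3, with probability at least $1-\delta$,
$$\tfrac12S\preceq\widehat\Sigma+N^{-2}I_d\preceq\tfrac32S .$$
In the coordinates of Step 1, this gives
$$\Sigma\preceq\operatorname{diag}(\mu_1,\dots,\mu_d),\qquad\mu_i\le3(\lambda_i+N^{-2}).\tag{2}$$
For the rest of Sections 5 and 6, we fix an unlabeled sample that satisfies (2).

**Lemma 5.1 (Width).** *We have $K=O(\log N)$ and $\sum_ID_I=O(m^*)$. Part 2 of Theorem 1.5 holds.*

*Proof.* By (2) and the choice of $k$,
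$$k^s+N^2\mu_{k+1}\le3m^*,\qquad k\le k^s\le N^2\mu_1\le3N^2.$$
The second chain gives $K=O(\log N)$. The head block starting at $2^j$ has $D_I=O(2^{js})$. Hence
$$\sum_ID_I=O(1+k^s+N^2\mu_{k+1})=O(m^*).$$
This settles the clipped power.

For ReLU,
$$m=4\sum_ID_IJ_I\le O(m^*)+CN\sum_{2^j\le k}\sqrt{\mu_{2^j}2^{js}}.\tag{3}$$
Testing $0$ and $\min\{d,\lfloor N^{2/c}\rfloor\}$ in Definition 1.2, and using $\lambda_i\le1/i$, gives
$$m^*\le\min\{1+N^2\lambda_1,\ 3N^{2-2/c}\}.\tag{4}$$
In particular, $k=O(N^{2/c})$.

We bound the last term of (3) in two ways. First, it is at most
$$CN\sqrt{\mu_1k^s}\le CN^2\mu_1=O(1+N^2\lambda_1).$$
Second, $\mu_{2^j}\le2(2^{-j}+N^{-2})\le8\cdot2^{-j}$ whenever $2^j\le k$. So it is also at most
$$CN\sum_{2^j\le k}2^{j(c-2)/2}.$$
This is $O(N\log N)$ if $c=2$, and $O(Nk^{(c-2)/2})=O(N^{2-2/c})$ if $c\ge3$. ∎

### 5.2 Approximation by the Linearized Network

Let $\Psi_V(x):=\nabla_Vf_V(x)$. Since $|\sigma'|\le1$ and $\sum_u2a_u^2=1/2$, we have $\|\Psi_V(x)\|\le1$. Set
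$$\epsilon_1:=\frac{\epsilon^2}{16(Y+\epsilon)},\qquad Z:=C\sqrt{\ln(N(1+Y/\epsilon))},$$
with $C$ sufficiently large. The following lemma is the main step.

**Lemma 5.2 (Approximation).** *There is $H=\widetilde O(M)$ with the following property. For every $p\in\mathcal P_c^M$ there is a vector $V^*$, depending on the initialization, such that*
$$\mathbb E\|V^*\|^2\le H^2,\qquad\|V^*\|^2\le(d+1)^sH^2 .$$
*Let $p^*(x):=\langle V^*,\Psi_0(x)\rangle$, and let $\bar p$ be the conditional expectation of $p^*$ given all the signs. Then*
$$\mathbb E\|p^*-\bar p\|_2^2\le\epsilon^2/64,\qquad\mathbb E\|\bar p-p\|_2^2\le\epsilon_1^2 .$$

*Proof.* **Decomposition.** In the coordinates of Step 1, write
$$p(x)=p(0)+\sum_ix_iQ_i(x_1,\dots,x_i)$$
by assigning each nonconstant monomial to its last variable. Put $M_I^2:=\sum_{i\in I}\|Q_i\|^2$. By Fact 3.1, $\sum_IM_I^2\le c!M^2$.

For a block $I$ and $g\in G_{\max I}$, let $v_g:=\sum_{i\in I}Q_i^\sharp(g)e_i$. Lemma 3.2 gives
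$$\mathbb E_g\big[z_g(x)^s\langle v_g,x\rangle\big]=\sum_{i\in I}x_iQ_i(x),\qquad\mathbb E_g\|v_g\|^2\le4^sM_I^2.\tag{5}$$

**A weighted second moment.** The vector $v_g$ is supported on $I$. So (2) gives $\mathbb E_x\langle v_g,x\rangle^2\le\mu_I\|v_g\|^2$. For fixed $x$ and $g$, the quantity $\langle v_g,x\rangle$ is a polynomial of degree at most $s$ in $\omega$. Cauchy–Schwarz and Lemma A.2 therefore give, for any function $\psi$,
$$\mathbb E_{x,g,\omega}\big[\psi(z_g(x))^2\langle v_g,x\rangle^2\big]\le12^s\mu_IM_I^2\cdot\sup_{x,g}\big(\mathbb E_\omega\,\psi(z_g(x))^4\big)^{1/2}.\tag{6}$$
By Lemma A.1, $\Pr_\omega[|z_g(x)|>t]\le2e^{-t^2/4}$. Hence the supremum in (6) is at most

- $C$, for $\psi(z)=(1+|z|)^{s+1}$;
- $Ce^{-Z^2/16}$, for $\psi(z)=|z|^s\mathbf 1[|z|>Z]$.

**The approximant.** For each listed $g$, let $\Gamma_g(z):=[z]_Z^s$ in the clipped power case. In the ReLU case, let $\Gamma_g$ be the function of Lemma 3.4 for the ladder of that list entry. Define
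$$p^*(x):=p(0)+\sum_I\frac1{D_I}\sum_{g\text{ listed for }I}\Gamma_g(z_g(x))\,\langle v_g,x\rangle.\tag{7}$$
In both cases, the contribution of block $I$ has the form
$$\frac1{n_I}\sum_u\gamma_u\,\sigma'(t_u(x))\,\langle v_{g(u)},x\rangle,\qquad|\gamma_u|\le2s(1+Z)^{s+1},$$
where $g(u)$ is the list entry that created $u$. Take
$$\theta:=\sqrt2\,p(0),\qquad V_u^+:=\frac{\gamma_uv_{g(u)}}{n_Ia_u},\qquad V_u^-:=0 .$$
This defines $V^*$ with $p^*=\langle V^*,\Psi_0\rangle$ and
$$\|V^*\|^2\le2M^2+CK(1+Z)^{2s+2}\sum_I\frac1{D_I}\sum_{g\text{ listed for }I}\|v_g\|^2 .$$
By Lemma 3.2, both norm bounds hold with $H^2:=CK(1+Z)^{2s+2}M^2$.

**Variance.** Given the signs, the summands of (7) are independent. In a head block, only the ladders are random. In the tail block, $J_I=1$ and $|\Gamma_g(z)|\le3s(1+|z|)^{s+1}$. By Lemma 3.4, in either case block $I$ contributes conditional variance at most
$$\frac{9s^2}{D_IJ_I^2}\,\mathbb E_g\big[(1+|z_g(x)|)^{2s+2}\langle v_g,x\rangle^2\big].$$
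Average over $x$ and the signs. By (6) and $D_IJ_I^2\ge AN^2\mu_I$,
$$\mathbb E\|p^*-\bar p\|_2^2\le\sum_I\frac{C\mu_IM_I^2}{D_IJ_I^2}\le\frac{CM^2}{AN^2}\le\frac{\epsilon^2}{64}.$$

**Bias.** By Lemma 3.4,
$$\bar p(x)=p(0)+\sum_I\mathbb E_g\big[[z_g(x)]_Z^s\langle v_g,x\rangle\big].$$
By (5), this differs from $p$ only through the clipping. Apply Cauchy–Schwarz over the blocks, Jensen's inequality in $g$, and (6). Since $\mu_I\le3$,
$$\mathbb E\|\bar p-p\|_2^2\le CKM^2e^{-Z^2/16}\le\epsilon_1^2 .\qquad∎$$

### 5.3 From the Linearization to the Network

Let $\eta:=\epsilon/2$ for a Lipschitz loss, and $\eta:=\epsilon^2/(4(L^*+\epsilon^2))$ for the squared loss. Let $T:=\lceil4H^2/\epsilon^2\rceil$ in the first case and $T:=\lceil4H^2/(\eta\epsilon^2)\rceil$ in the second. Put
$$\Lambda:=\max\{(d+1)^{s/2}H,\ \eta T(1+2Y)\},\qquad\zeta:=\Lambda/B .$$
No pre-activation moves by more than $\zeta$ during training. Let $\ell'_t$ denote the derivative of the loss used at step $t$.

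**Lemma 5.3 (SGD on the network).** *With $\Lambda_1:=1+2(\Lambda+Y)$,*
$$\mathbb E\,\mathcal L(h)\le\mathbb E\,\mathcal L(p^*)+\frac{H^2}{2\eta T}+\frac\eta{2T}\sum_{t=1}^T\mathbb E(\ell_t')^2+6s\Lambda\Lambda_1m^2\zeta .$$

The proof is in Section B.3. We choose $B$ so that
$$6s\Lambda\Lambda_1m^2\zeta\le\min\{\epsilon,\epsilon^2\}/8,\qquad2Tm^3\zeta\le1.\tag{8}$$
A value polynomial in the other parameters suffices.

*Proof of Theorem 1.5, part 1.* Apply Lemma 5.2 to a minimizer $p$ of $\mathcal L$ over $\mathcal P_c^M$.

For a Lipschitz loss, $\mathbb E\,\mathcal L(p^*)\le\mathcal L(p)+\epsilon/8+\epsilon_1\le\mathcal L(p)+\epsilon/4$. Each of the other three terms in Lemma 5.3 is at most $\epsilon/4$.

For the squared loss, $p^*-\bar p$ has conditional mean zero, and $\mathcal L(p)\le\mathcal L(0)\le Y^2$. Hence
$$\mathbb E\,\mathcal L(p^*)=\mathbb E\,\mathcal L(\bar p)+\mathbb E\|p^*-\bar p\|_2^2\le\mathcal L(p)+2Y\epsilon_1+\epsilon_1^2+\frac{\epsilon^2}{64}\le\mathcal L(p)+\frac{\epsilon^2}4 .$$
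Since $(\ell')^2=4\ell$, Lemma 5.3 gives
$$(1-2\eta)\,\mathbb E\,\mathcal L(h)\le\mathcal L(p)+\epsilon^2/2\le(1-2\eta)(\mathcal L(p)+\epsilon^2).$$
The last step uses $2\eta(\mathcal L(p)+\epsilon^2)\le\epsilon^2/2$. ∎

## 6 Proof of Running Time

When the spectrum decays quickly, the ReLU network can have far more than $m^*$ neurons. We show that an iteration pays only for the distinct directions. After initialization, all weights are stored in the original coordinates, so the inputs need not be rotated.

### 6.1 Activated Neuron Identification

Call $x$ *ambiguous* if $|t_u(x)|\le\zeta$ for some ReLU unit $u$. There are at most $m$ units, and each threshold has density at most $m$ by Lemma 3.4. So for every fixed $x$, over the random ladders,
$$\Pr[x\text{ is ambiguous}]\le2m^2\zeta.\tag{9}$$

Suppose that $x$ is not ambiguous. Then both neurons of unit $u$ are activated exactly when $t_u(x)>0$. For a list entry $g$ and a sign $\tau$, the activated units are those with $b_j<\tau z_g(x)$. They form a suffix of the ladder, because the $b_j$ decrease. A binary search finds this suffix. The two thresholds next to $\tau z_g(x)$ also reveal any ambiguity in this ladder.

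### 6.2 Cost per Iteration

**Lemma 6.1 (Running time of Algorithm 1).** *Step 6 can be carried out exactly in expected time $O(m^*d\log N)$ per iteration.*

*Proof.* For the clipped power, the dense implementation costs $O(md)=O(m^*d)$.

Consider ReLU. Before the first ambiguous sample, we have $f_{V_t}(x)=\langle V_t,\Psi_0(x)\rangle$ and $\Psi_{V_t}(x)=\Psi_0(x)$ on each sample. For a Lipschitz loss, a step increases $\|V_t\|$ by at most $\eta$. For the squared loss, it increases $\|V_t\|$ by at most $2\eta Y$, because $I-2\eta\Psi_0\Psi_0^\top$ is a contraction. So the projection is inactive, and $V_u^-=-V_u^+$ for every $u$.

For each pair $(g,\tau)$, store the vectors $V_u^+$ in a segment tree that supports range sums and range additions. One iteration has three parts for this pair.

- *Identification.* Computing $z_g(x)$ and searching the ladder takes $O(d+\log(2J_I))$ time.
- *Forward computation.* The pair contributes $2a_u\langle\sum_{u\text{ activated}}V_u^+,x\rangle$, since $a_u$ is constant on the ladder. This is one range sum.
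- *Backward computation.* Every activated $V_u^+$ receives the same vector $-\eta\ell_t'a_ux$. This is one range addition.

Each tree operation takes $O(d\log(2J_I))$ time, and $J_I=O(N)$. By Lemma 5.1 there are $O(m^*)$ pairs, so the total is $O(m^*d\log N)$.

At the first ambiguous sample, we switch to the dense implementation, which costs $O(md)$ per iteration. By (8) and (9), this happens with probability at most $1/m$. It therefore adds $O(d)$ to the expected cost. ∎

This completes the proof of Theorem 1.5.

## 7 Proof of Optimality

### 7.1 A Hard Polynomial on the Sphere

In this subsection, $x$ is uniform on $\mathbb S^{k-1}$. For $S\subseteq\{1,\dots,k\}$ with $|S|=c$, let $x_S:=\prod_{i\in S}x_i$. These monomials are harmonic and orthogonal, and
$$\|x_S\|_2^2=\prod_{j=0}^{c-1}\frac1{k+2j}\ge(3k)^{-c}.\tag{10}$$
Let $\Pi$ be the orthogonal projection onto their span.

**Lemma 7.1 (Sign patterns).** *Let $c\ge2$ and $m\ge1$, and suppose that $100\,cmk\le\binom kc$. There is $p=\sum_S\pm x_S$ such that every two-layer network $f$ of width at most $m$ satisfies*
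$$\|\Pi(p-f)\|_2^2\ge\tfrac14\|p\|_2^2 .$$

*Proof.* Put $n:=\binom kc$. By Lemma A.5, the coefficient of $x_S$ in $\Pi f$ is
$$\sum_{r=1}^m\gamma_r\prod_{i\in S}w_{r,i},$$
where the scalars $\gamma_r$ do not depend on $S$. These are $n$ polynomials of degree $c+1$ in $P:=m(k+1)\le n/(50c)$ variables. By Lemma A.4, the number of their sign vectors is at most
$$\Big(\frac{8e(c+1)n}P\Big)^P\le\big(400\,e\,c(c+1)\big)^{n/(50c)}<e^{n/8}.$$
By Lemma A.1, a uniform vector in $\{\pm1\}^n$ agrees with a given sign vector in more than $3n/4$ places with probability at most $e^{-n/8}$. So some choice of signs for $p$ disagrees with every such sign vector in at least $n/4$ places. At each of these places, the coefficient of $\Pi(p-f)$ has absolute value at least $1$. ∎

### 7.2 Every Spectrum

*Proof of Theorem 1.6.* Let $m_0:=\lfloor m^*/C_0\rfloor$. We may assume $m_0\ge1$. Put $C_1:=100c^{c+1}$, and let $k$ be the least integer with $k^s\ge C_1m_0$. Then $k\ge c$, and Lemma 7.1 applies to $m_0$ because $\binom kc\ge(k/c)^c$.

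For large $C_0$,
$$1\le k^s\le2^sC_1m^*/C_0\le m^*/4.\tag{11}$$
If $k\ge d$, then $m^*\le1+d^s\le m^*/2$, which is impossible. So $k<d$. The inequality $m^*\le1+k^s+N^2\lambda_{k+1}$ now gives
$$N^2\lambda_k\ge m^*/2.\tag{12}$$

Work in an eigenbasis $e_1,\dots,e_d$ of $\Sigma$, and draw $x$ as follows.

- With probability $k\lambda_k$, take $x$ uniform on the unit sphere of $\operatorname{span}(e_1,\dots,e_k)$.
- For each $i$, with probability $\lambda_i-\lambda_k\mathbf 1[i\le k]$, take $x=e_i$.

These probabilities are nonnegative and sum to $1$. The second moment matrix is $\Sigma$.

Scale the polynomial of Lemma 7.1 to have coefficient norm $M/\sqrt{c!}$ in this basis. By Fact 3.1, it lies in $\mathcal P_c^M$. The restriction of a two-layer network to a subspace is a two-layer network of the same width. So by (10), (11) and (12), every $f$ of width at most $m_0$ satisfies
$$\mathbb E(f(x)-p(x))^2\ge k\lambda_k\cdot\frac{M^2}{4\,c!\,(3k)^c}=\frac{\epsilon^2N^2\lambda_k}{4\,c!\,3^ck^s}\ge\frac{C_0\,\epsilon^2}{8\,c!\,3^c\,2^sC_1}.$$
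This exceeds $\epsilon^2$ for large $C_0$. ∎

*Proof of Corollary 1.7.* A distribution is $R$-bounded exactly when $\lambda_1\le R^2/d$. By (4) and $m^*\le1+d^s$, the quantity $m^*$ is at most the stated order.

Conversely, let $\Sigma$ have $r$ eigenvalues equal to $1/r$, where
$$r:=\min\big\{d,\ \lceil\max\{d/R^2,\,N^{2/c}\}\rceil\big\}.$$
Then $\lambda_1\le R^2/d$, and $m^*=1+\min\{r^s,N^2/r\}$ has the stated order. Apply Theorem 1.5, and apply Theorem 1.6 with the labels $y=p(x)$. Finally, if $d\ge N^{2/c}$, then $d^{c-1}\ge N^{2-2/c}$, so the ReLU width in Theorem 1.5 matches. ∎

The proof of Theorem 1.8 is in Section B.4.

### 7.3 Lipschitz Losses and Kernel Spaces

The distribution-free exponent $2-2/c$ is also optimal for the absolute loss, among networks with polynomially bounded output.

**Proposition 7.2.** *Fix $\gamma\ge0$. Let $N$ be sufficiently large and $d\ge N^{2/c}$. There are an input distribution and $p\in\mathcal P_c^M$ such that every two-layer network $f$ with $\|f\|_2\le MN^\gamma$ and $\|f-p\|_1\le\epsilon$ has width $\Omega_\gamma(N^{2-2/c}/\log^{c-1}N)$.*

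The polynomial saving depends on the degree being bounded. It does not extend to the whole ReLU tangent kernel space.

**Proposition 7.3.** *Let $\mathsf K(x,x')=\sum_j\beta_j\langle x,x'\rangle^j$ be an inner product kernel with $\beta_j\ge j^{-\gamma}$ for all large even $j$. For all large $N$ there are a dimension $d=O(\log^2N)$ and a function of kernel norm $M$ whose approximation to $L^2$ error $\epsilon$ on the uniform sphere requires width $N^2/\log^{O_\gamma(1)}N$.*

The tangent kernel of the hidden ReLU weights is $t(\frac14+\frac{\arcsin t}{2\pi})$ with $t=\langle x,x'\rangle$. Its even coefficients have order $j^{-3/2}$, so Proposition 7.3 applies. Both propositions are proved in Section B.5.

## 8 Conclusion

We determined the width that two-layer networks need to learn polynomials of bounded norm, as a function of the input spectrum. SGD attains it from a spectral initialization. With shifted ReLU neurons, this lowers the distribution-free width from $(M/\epsilon)^2$ to $\widetilde O((M/\epsilon)^{2-2/c})$, and the activated neurons are found by binary search.

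Three limitations remain. As in [Dan20, QSY23], our analysis uses a large output scale $B$. The spectral initialization is a separate polynomial-time step, and we do not know whether SGD can find such directions by itself outside the lazy regime. Finally, for rapidly decaying spectra we attain the width $m^*$ only with the clipped power. ReLU achieves the same cost per iteration there, but we have not determined its optimal width.

# Appendix

**Roadmap.** Section A states the standard tools that we use. Section B contains the deferred proofs.

## A Probabilistic Inequalities and Other Tools

**Lemma A.1 (Hoeffding).** *For independent uniform signs $\omega_i$ and $t>0$, we have $\Pr[\sum_ia_i\omega_i\ge t]\le\exp(-t^2/(2\|a\|^2))$.*

**Lemma A.2 (Hypercontractivity; see [OD14]).** *Let $X$ be a polynomial of degree at most $r$ in independent uniform signs, or in independent standard Gaussians. For $t\ge2$,*
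$$(\mathbb E|X|^t)^{1/t}\le(t-1)^{r/2}(\mathbb EX^2)^{1/2}.$$

**Lemma A.3 (Matrix Chernoff [Tro12]).** *Let $X_1,\dots,X_n$ be independent $d\times d$ matrices with $0\preceq X_i\preceq LI_d$ and $\mathbb EX_i=I_d$. Their average lies between $\frac12I_d$ and $\frac32I_d$ with probability at least $1-2d\,e^{-n/(12L)}$.*

**Lemma A.4 (Warren [War68], in the form given in [Alo95]).** *Consider $n$ real polynomials of degree at most $D$ in $P\le n$ variables. They realize at most $(8eDn/P)^P$ sign vectors in $\{-1,0,1\}^n$.*

**Lemma A.5 (Funk–Hecke; see [AH12]).** *Let $x$ be uniform on $\mathbb S^{k-1}$ with $k\ge2$. Let $\sigma$ be measurable and locally bounded, and let $w\in\mathbb R^k$. There is a scalar $\gamma$ such that $\mathbb E[\sigma(\langle w,x\rangle)F(x)]=\gamma F(w)$ for every homogeneous harmonic polynomial $F$ of degree $c$.*

**Lemma A.6 ([DF87]).** *Let $\xi$ be uniform on $\mathbb S^{n-1}$, and let $r\le n-4$. The total variation distance between $\sqrt n(\xi_1,\dots,\xi_r)$ and $\mathcal N(0,I_r)$ is at most $2(r+3)/(n-r-3)$.*

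## B Missing Proofs

### B.1 Proof of Lemma 3.2

For a multi-index $\alpha=(\alpha_0,\dots,\alpha_k)$ with $|\alpha|=s$, let $\chi^\alpha:=\prod_i\chi_i^{\alpha_i}$. We first determine when
$$\prod_{t=1}^s\chi_{i_t}^{\tau_t}=\chi^\alpha,\qquad\tau_t\in\{\pm1\}.$$
The first coordinate of $G_k$ forces $\sum_t\tau_t\equiv s\pmod{2s+1}$. Since $0\le s-\sum_t\tau_t\le2s$, every $\tau_t$ equals $1$.

The other coordinates then say that the multiset $\{i_1,\dots,i_s\}$ and the multiset described by $\alpha$ have the same first $s$ power sums modulo $q$. As $q>s$, Newton's identities show that the two multisets agree in $\mathbb F_q$. As $q>k$, they agree as multisets of integers. In particular, the characters $\chi^\alpha$ are distinct.

Now expand $z_g^s$ using $\operatorname{Re}\chi_i=(\chi_i+\chi_i^{-1})/2$. Orthogonality of characters gives
$$\mathbb E_g\big[\overline{\chi^\alpha(g)}\,z_g(x)^s\big]=2^{-s}\binom s\alpha\omega^\alpha x^\alpha.\tag{13}$$
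The right side is real.

Using $x_0=1$, write $Q=\sum_{|\alpha|=s}Q_\alpha x^\alpha$. This does not change the coefficients. Define
$$Q^\sharp(g):=2^s\sum_{|\alpha|=s}Q_\alpha\binom s\alpha^{-1}\omega^\alpha\operatorname{Re}\chi^\alpha(g).$$
The first claim follows by taking real parts in (13). The second follows from Parseval's identity and $|\operatorname{Re}z|\le|z|$. The third follows from Cauchy–Schwarz, since there are at most $(k+1)^s$ terms. ∎

### B.2 Proof of Lemma 3.4

The case $z=0$ is trivial. Otherwise only $\tau=\operatorname{sign}z$ contributes to $\Gamma(z)$. For $u\in(0,1)$, let
$$F(u):=\phi(1/u-1)\,\mathbf 1[1/u-1<|z|].$$
With $u_j:=(j-\xi)/J$, we have $\Gamma(z)=\tau^sJ^{-1}\sum_jF(u_j)$.

The point $u_j$ is uniform in the $j$-th of $J$ equal cells of $(0,1)$. Substituting $u=1/(1+b)$ gives
$$\mathbb E_\xi\,\frac1J\sum_jF(u_j)=\int_0^1F(u)\,du=\int_0^{\min\{|z|,Z\}}sb^{s-1}\,db=\min\{|z|,Z\}^s.$$
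Hence $\mathbb E_\xi\Gamma(z)=[z]_Z^s$.

The function $F$ is zero near $0$, jumps up once, and then decreases. It is bounded by $s(1+|z|)^{s+1}$, so its total variation is at most $2s(1+|z|)^{s+1}$. The Riemann sum differs from the integral by at most the total variation divided by $J$.

Finally, $u_j$ has density $J$ on its cell, and $|du/db|\le1$ for $b\ge0$. This bounds the density of $b_j$. ∎

### B.3 Proof of Lemma 5.3

Define
$$e(x):=\max_u\sup_{|t|\le\zeta}\big|\sigma'(t_u(x)+t)-\sigma'(t_u(x))\big|.$$
For the clipped power, $\sigma'$ is $s$-Lipschitz because $Z\ge1$, so $e(x)\le s\zeta$. For ReLU, $e(x)\le\mathbf 1[x\text{ is ambiguous}]$. By (9), in both cases
$$\mathbb E\,e(x)\le2sm^2\zeta .$$

Let $\|V\|\le\Lambda$. Then $\|\Psi_V(x)-\Psi_0(x)\|\le e(x)$. Since $f_0=0$, we have $f_V(x)=\int_0^1\langle V,\Psi_{rV}(x)\rangle\,dr$. Therefore
$$|f_V(x)|\le\Lambda,\qquad|f_V(x)-\langle V,\Psi_0(x)\rangle|\le\Lambda e(x).$$
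The first bound gives $|\ell_t'|\le\Lambda_1$. As $\|V^*\|\le\Lambda$, the second gives
$$\big|\langle\Psi_V(x),V-V^*\rangle-(f_V(x)-p^*(x))\big|\le3\Lambda e(x).$$

Let $(x,y)$ be the sample at step $t$. The projection does not increase the distance to $V^*$. By convexity of the loss,
$$\|V_{t+1}-V^*\|^2\le\|V_t-V^*\|^2-2\eta\big(\ell(f_{V_t}(x),y)-\ell(p^*(x),y)\big)+6\eta\Lambda\Lambda_1e(x)+\eta^2(\ell_t')^2 .$$
The sample is independent of the initialization and of $V_t$. Take expectations, sum over $t$, and divide by $2\eta T$. ∎

### B.4 Proof of Theorem 1.8

**The distribution.** Let $E$ be the row space of $W_0$, and let $P_E$ be the projection onto it. A uniform unit vector $e$ has $\mathbb E\|P_Ee\|^2\le m/d$. By Markov's inequality and averaging, we can fix $e$ so that
$$\|P_Ee\|^2\le4m/d$$
with probability at least $3/4$ over $W_0$. Fix a matrix $W_0$ with this property.

Let $\Delta:=\kappa_1/\sqrt m$ for a small absolute constant $\kappa_1$. Draw $z$ uniformly from
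$$\{\tfrac14,\ \tfrac14+\Delta,\ \tfrac12,\ \tfrac12+\Delta\},$$
and draw $\xi$ uniformly from the unit sphere of $e^\perp$. Set
$$x:=ze+\sqrt{1-z^2}\,\xi,\qquad p(x):=\tfrac M2\langle e,x\rangle^2 .$$
By Fact 3.1, $p\in\mathcal P_2^M$.

**The gates reveal little about $z$.** Let $w'$ denote the projection of $w$ onto $e^\perp$, and let $E':=\{w':w\in E\}$. For $w\in E$ and small $\kappa$,
$$\langle w,e\rangle^2\le(4m/d)\|w\|^2\le(8m/d)\|w'\|^2 .$$
So there is $u\in E'$ with $\|u\|^2\le8m/d$ and $\langle w,e\rangle=\langle w',u\rangle$ for all $w\in E$. It follows that $W_0x$ is a fixed function of
$$U:=zu+\sqrt{1-z^2}\,P_{E'}\xi .$$

By Lemma A.6, the law of $\sqrt{d-1}\,U$ given $z$ is within total variation distance $O(m/d)$ of
$$\mathcal N\big(z\sqrt{d-1}\,u,\ (1-z^2)I_{E'}\big).$$
The Gaussians for $z$ and $z+\Delta$ have Kullback–Leibler divergence $O(m\Delta^2)$. By Pinsker's inequality, for small $\kappa_1$ and $\kappa$, the two conditional laws of $U$ have total variation distance at most $1/2$.

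**The error.** We can write
$$h(x)=\theta+zF(U)+\sqrt{1-z^2}\,\langle\Phi(W_0x),V\xi\rangle,\qquad F(U):=\langle\Phi(W_0x),Ve\rangle .$$
The last term of $h$ has expected absolute value at most $\|V\|_F/\sqrt{d-1}$.

Let $\varphi(z):=Mz/2-\theta/z$. Then
$$|\theta+zF(U)-p(x)|=z\,|F(U)-\varphi(z)|\ge\tfrac14|F(U)-\varphi(z)|.$$
For $z_0\in\{\frac14,\frac12\}$, couple the laws of $U$ at $z_0$ and $z_0+\Delta$ so that they agree with probability at least $1/2$. The two conditional expectations of the left side then sum to at least
$$\frac18|\varphi(z_0+\Delta)-\varphi(z_0)|=\frac\Delta8\Big|\frac M2+\frac\theta{z_0(z_0+\Delta)}\Big|\ge\frac\Delta8\Big|\frac M2z_0(z_0+\Delta)+\theta\Big|.$$
The two values of $z_0(z_0+\Delta)$ differ by at least $3/16$. Summing over $z_0$ and using the triangle inequality gives
$$\mathbb E|\theta+zF(U)-p(x)|\ge\frac14\cdot\frac\Delta8\cdot\frac{3M}{32}.$$
This is at least $\kappa M/\sqrt m$ for small $\kappa$. ∎

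### B.5 Proofs of Propositions 7.2 and 7.3

*Proof of Proposition 7.2.* Let $t:=\ln N$ and $k:=\lfloor\kappa_2N^{2/c}/t\rfloor$, where $\kappa_2$ is small in terms of $c$ and $\gamma$. Take $x$ uniform on the sphere of the first $k$ coordinates. Apply Lemma 7.1 with the largest admissible $m$, which is $\Omega(k^{c-1})$. Scale $p$ to have coefficient norm $M$.

Suppose that $f$ has width at most $m$ and satisfies both hypotheses. Let $\psi:=\Pi(p-f)/\|\Pi(p-f)\|_2$. This polynomial is homogeneous of degree $c$. A standard Gaussian vector has independent length and direction, and the $L^t$ norm of the radial factor is at least its $L^2$ norm. So Lemma A.2 gives $\|\psi\|_t\le t^{c/2}$ on the sphere.

We have $\|p-f\|_2\le2MN^\gamma$. By Lemma 7.1, (10) and Hölder's inequality,
$$\frac M{2(3k)^{c/2}}\le\mathbb E[(p-f)\psi]\le\|p-f\|_1^{1-2/t}\|p-f\|_2^{2/t}\|\psi\|_t\le\epsilon\,(2N^{\gamma+1})^{2/t}\,t^{c/2}.$$
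Thus $N\le O_\gamma((kt)^{c/2})\le O_\gamma(\kappa_2^{c/2})\,N$. This is false for small $\kappa_2$. ∎

*Proof of Proposition 7.3.* In this proof $c$ grows with $N$, and no hidden constant depends on it. Put $n_c:=\binom{3c^2}c$, and note that $n_c=\Theta((3c^2)^c/c!)$. Let $c$ be the largest even integer with $8c^\gamma n_c<N^2$. Then $c=O(\log N)$. Since $n_{c+2}/n_c=O(c^2)$, we have
$$n_c\ge N^2/\log^{O_\gamma(1)}N .$$

Let $d=k=3c^2$, and apply Lemma 7.1 with $m:=\lfloor n_c/(300c^3)\rfloor$. The symmetric tensor of $p$ has squared Frobenius norm $n_c/c!$. So its kernel norm satisfies $\|p\|_{\mathsf K}^2\le n_c/(c!\,\beta_c)$. By (10),
$$\frac{\|p\|_2^2}{\|p\|_{\mathsf K}^2}\ge\frac{\beta_c}{n_c}\prod_{j=0}^{c-1}\frac{k-j}{k+2j}\ge\frac{\beta_c}{n_c}\Big(1-\frac{3c^2}{2k}\Big)=\frac{\beta_c}{2n_c}.$$
Scale $p$ to have kernel norm $M$. Every network of width at most $m$ then has squared error at least $M^2\beta_c/(8n_c)>\epsilon^2$. ∎
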